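# A SHORT PROOF OF THE OPTIMALITY OF MALLOWS AVERAGING FOR VARYING COEFFICIENT MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Li, Li, Racine & Zhang (2018), that Mallows averaging of varying coefficient estimators with known error variances is asymptotically optimal. We use their conditions, with the moment bound imposed on the standardized errors as well. Their proof uses this bound tacitly, and an example shows that it cannot be dropped. Our argument replaces the uniform comparison of loss and risk by one tangent inequality at the risk-minimizing weight. It also removes from their rate condition a factor equal to the number of candidate models. Estimated variances are covered under further conditions on the diagonals of the smoothing matrices and, for one estimator, on the mean.

*Key words and phrases.* Asymptotic Optimality, Convexity, Linear Smoothers, Symmetrization.

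## 1. Introduction

When several models are plausible, one may average their fitted values instead of committing to one of them. The usual justification for a data-driven choice of weights is *asymptotic optimality*: the loss of the chosen average, divided by the smallest loss of any average, tends to one in probability. Li (1987) proved a result of this kind for model selection by the criterion of Mallows (1973). It was carried over to averages of nested least-squares estimators by Hansen (2007), to non-nested ones by Wan, Zhang & Zou (2010), and to partially linear models by Zhang & Wang (2019). Li, Li, Racine & Zhang (2018), henceforth LLRZ, treat kernel estimators of varying coefficient models with heteroskedastic errors. We refer throughout to their manuscript of July 26, 2017, whose main result is its Theorem 2.1.

The LLRZ proof, adapted from Wan et al. (2010), shows that the criterion tracks the loss and that the loss tracks the risk, both uniformly over the weights. This takes four tail estimates, each drawn from the inequalities of Whittle (1960). Two of them run over all pairs of candidates, which puts the number of candidates $S_n$ into the rate condition as an extra factor.

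Later work has taken other routes under other assumptions. Zhang (2021) obtains optimality for least-squares candidates under a different rate condition, which we do not recover. Bellec (2018) and Peng (2026) prove oracle inequalities for affine estimators with homoskedastic Gaussian and sub-Gaussian errors respectively, the latter by chaining. Closest to us is Peng (2025), who removes the factor $S_n$ for least-squares candidates with finite fourth error moments. His conclusion concerns the expected loss, and he notes that the known condition for the loss ratio retains the factor.

Our observation is that the loss need not be compared with the risk uniformly. The loss is convex, so it lies above its tangent plane at the risk-minimizing weight. That plane is affine in the weights, and so is the difference between the criterion and the loss. Both are therefore controlled by their values at the $S_n$ vertices of the simplex. The whole proof consists of two deterministic inequalities and one moment bound, which we prove in full. No sums over pairs of candidates arise, and the factor $S_n$ disappears for the loss ratio too.

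The ingredients are not new. The affine form of the criterion error underlies Wan et al. (2010) and Bellec (2018). The first-order condition we use is the standard characterization of the nearest point of a convex set. Our moment bound is a form of Whittle's inequality, proved by the classical method of symmetrization. What we have not seen elsewhere is the use of the tangent plane to bound the smallest realized loss from below.

One qualification is needed. LLRZ state their moment condition for the errors, but apply Whittle's inequality to the errors divided by their standard deviations. The difference matters only when the variances approach zero, but in that case the theorem as printed can fail. We therefore make explicit the condition that their proof uses.

Section 2 sets out the estimator and the results. Section 3 gives two counterexamples that explain where our conditions differ from the printed ones, and Section 4 concludes. The theorems are proved in Appendix A.

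## 2. Model Averaging Estimation

### 2.1. Model and estimators

The observations $(X_i,Z_i,Y_i)$, $i=1,\dots,n$, are independent and satisfy

$$Y_i=\mu_i+\epsilon_i,\qquad \mu_i=\sum_{j=1}^\infty X_{ij}\beta_j(Z_i),\qquad E(\epsilon_i|X_i,Z_i)=0,\qquad E(\epsilon_i^2|X_i,Z_i)=\sigma_i^2 .$$

Candidate $s\in\{1,\dots,S_n\}$ uses $p_s$ of the regressors, collected in the $n\times p_s$ matrix $X_{(s)}$, and smooths over $q_s$ components of $Z_i$. Its local constant fit is $P_{(s)}Y$, where row $i$ of $P_{(s)}$ is

$$X_{i,(s)}'\big(X_{(s)}'\mathcal K_{i,(s)}X_{(s)}\big)^{-1}X_{(s)}'\mathcal K_{i,(s)}$$

and $\mathcal K_{i,(s)}$ is the diagonal matrix of kernel weights centred at observation $i$. For $w$ in $\mathcal W=\{w\in[0,1]^{S_n}:\sum_sw_s=1\}$, the averaging estimator is $P(w)Y$, with $P(w)=\sum_sw_sP_{(s)}$.

We use only that each $P_{(s)}$ is a function of the design $(X,Z)$. Continuous and categorical covariates are thus both allowed. As in the theory of LLRZ, the bandwidths may not depend on $Y$.

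From now on expectations are conditional on the design, and conditions are assumed to hold almost surely. Conditional convergence in probability then gives unconditional convergence, by dominated convergence. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|U\|_r=(E|U|^r)^{1/r}$.

### 2.2. Weight choice and asymptotic optimality

With $\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$, the loss, risk and Mallows criterion are

$$L_n(w)=n^{-1}\|P(w)Y-\mu\|^2,\qquad R_n(w)=EL_n(w),$$

$$C_n(w)=n^{-1}\|P(w)Y-Y\|^2+2n^{-1}\operatorname{trace}[P(w)\Omega].$$

Let $\widehat w$ minimize $C_n$ over $\mathcal W$. Put $\xi_n=\min_{\mathcal W}nR_n(w)$, $r_s=E\|P_{(s)}Y-\mu\|^2$ and $\bar p=\max_sp_s$. For some integer $N\ge1$, conditions (12)–(14) of LLRZ are

$$\max_iE\epsilon_i^{4N}=O(1),\tag{C1}$$

$$S_n\,\bar p^{\,4N}\xi_n^{-2N}\sum_{s}r_s^N\to0,\tag{C2}$$

$$\max_{s,i}\sum_j|P_{(s),ij}|=O(\bar p^{\,2}),\qquad \max_{s,j}\sum_i|P_{(s),ij}|=O(\bar p^{\,2}).\tag{C3}$$

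Their proof applies Whittle's inequality to $\Omega^{-1/2}\epsilon$ with fixed constants. That step rests on the standardized form of (C1): for a constant $\kappa\ge1$,

$$\|\epsilon_i\|_{4N}\le\kappa\sigma_i\quad\text{for all } i.\tag{M}$$

Condition (M) follows from (C1) when the variances are bounded away from zero. It also holds for Gaussian errors with arbitrary variances, such as those in the simulations of LLRZ. Example 3.1 shows that it cannot be omitted.

Our rate condition is expressed through

$$\bar\sigma=\max_i\sigma_i,\qquad \lambda_n=\max\big\{1,\max_s\|P_{(s)}\|\big\},\qquad \delta_n=\frac{\lambda_n}{\xi_n}\Big(\sum_sr_s^N\Big)^{1/(2N)} .$$

**Theorem 2.1.** *Assume (M). If (C1)–(C3) hold, or more generally if $\bar\sigma=O(1)$ and $\delta_n\to0$, then*

$$\frac{L_n(\widehat w)}{\inf_{w\in\mathcal W}L_n(w)}\to1\quad\text{in probability.}\tag{1}$$

*More precisely, under (M) alone, for every $n$ with $\xi_n>0$ there is a random variable $D\ge0$ such that*

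$$\xi_n-3D\le\inf_{w\in\mathcal W}nL_n(w)\le nL_n(\widehat w)\le\xi_n+5D,\qquad \|D\|_{2N}\le43N\kappa^2\bar\sigma\,\delta_n\xi_n.\tag{2}$$

Under (C3), the condition $\delta_n\to0$ follows from (C2) with the factor $S_n$ deleted. Under the same assumptions as (1), the bounds (2) also give $EL_n(\widehat w)/\min_{\mathcal W}R_n\to1$. For least-squares candidates and $N=1$, the condition $\delta_n\to0$ reads $\xi_n^{-2}\sum_sr_s\to0$. This is the condition under which Peng (2025, Corollary 1) obtains optimality in expected loss when the variance is known.

When $\Omega$ is unknown, LLRZ replace it in $C_n$ by a diagonal matrix of squared residuals. Write $\widetilde w$ for the minimizer when the residuals are $Y-P(w)Y$. Write $\widetilde w_{(s^*)}$ for the minimizer when they are $Y-P_{(s^*)}Y$, where $s^*$ indexes the largest model. Let $\rho_n=\max_{s,i}|P_{(s),ii}|$.

**Theorem 2.2.** *Assume (M), $\bar\sigma=O(1)$ and $\delta_n\to0$.*

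*(i) If $\rho_n\to0$ and $n\rho_n^2/\xi_n\to0$, then (1) holds with $\widetilde w$ in place of $\widehat w$.*

*(ii) If $n\rho_n^2=O(1)$ and $\|\mu\|^2=O(n)$, then (1) holds with $\widetilde w_{(s^*)}$ in place of $\widehat w$.*

These are not the conditions printed in Theorem 2.2 and Corollary 2.1 of LLRZ, whose proofs end by appealing to arguments of Zhao, Zhang & Gao (2016) and of Zhang & Wang. LLRZ assume

$$|P_{(s),ii}|\le cn^{-1}|\operatorname{trace}P_{(s)}|\qquad\text{and}\qquad\bar p^{\,2}=O(n).\tag{3}$$

For a kernel smoother $\bar p$ does not control the trace, and Example 3.2 shows that (3) is not enough. If $\bar p$ is replaced in (3) by $\max_s|\operatorname{trace}P_{(s)}|$, then $n\rho_n^2=O(1)$. This implies the hypotheses of (i), because $\xi_n\ge\delta_n^{-2}\to\infty$. Part (ii) needs the bound on $\mu$ in addition.

## 3. Two Counterexamples

Neither example is used in the proofs. In both, the $Z_i=(Z_{i1},Z_{i2})$ are independent and uniform on $[0,1]^2$, and are independent of the errors. There are two candidates. Each has a constant as its only regressor and uses the uniform kernel on $[-1,1]$.

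**Example 3.1: (C1)–(C3) alone do not imply (1).** Let $\mu=0$. Let $\epsilon_i=\pm i^{1/3}$ with probability $i^{-4/3}/2$ each, and $\epsilon_i=0$ otherwise. Then $E\epsilon_i^4=1$ and $\sigma_i^2=i^{-2/3}$. Candidate $s$ smooths over $Z_{is}$ with bandwidth $h_s$, where $h_1=n^{-3/4}$ and $h_2=7h_1$. Put $k=nh_1=n^{1/4}$.

Let $m_{si}$ count the indices $j\le n$ with $|Z_{js}-Z_{is}|\le h_s$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely $nh_s/2\le m_{si}\le3nh_s$ for all $s,i$ once $n$ is large. The nonzero entries in row $i$ of $P_{(s)}$ equal $1/m_{si}$, and column $j$ has $m_{sj}$ nonzero entries. Hence all row and column sums are at most 6, and every column of $P(w)$ has squared norm of exact order $1/k$, uniformly in $w$. It follows that $nR_n(w)\asymp k^{-1}\sum_i\sigma_i^2\asymp n^{1/12}$ uniformly. So (C1)–(C3) hold with $N=1$.

The event $A=\{\epsilon_i=0\text{ for all }i\ge2\}$ has probability $\prod_{i\ge2}(1-i^{-4/3})>0$. On $A$ the vector $Y$ is, up to sign, the first unit vector, so $\|P(w)Y-Y\|^2$ has bounded gradient in $w$. Meanwhile

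$$\operatorname{trace}[(P_{(1)}-P_{(2)})\Omega]\ge\Big(\frac13-\frac27\Big)k^{-1}\sum_i\sigma_i^2\to\infty .$$

Thus $\widehat w=(0,1)$ on $A$ for all large $n$.

Let $v_s$ be the first column of $P_{(s)}$, and put $a=\|v_1\|^2$ and $b=\|v_2\|^2$. On $A$ we have $nL_n(w)=\|w_1v_1+w_2v_2\|^2$. With probability at least $1-4nh_1h_2\to1$, the supports of $v_1$ and $v_2$ share only the index 1, and then $\langle v_1,v_2\rangle=O(k^{-2})$. The weight $w_1=b/(a+b)$ then gives $nL_n=ab/(a+b)+O(k^{-2})$, whereas $nL_n(\widehat w)=b$. So, with probability tending to $\Pr(A)$, the ratio in (1) is at least $1+b/a-o(1)$. This is bounded away from one, since $a\asymp b\asymp1/k$.

**Example 3.2: adding (M) and (3) does not suffice for estimated variances.** Let the errors be standard normal and let $\mu_i=\sqrt{12}\,Z_{i1}$. The first candidate smooths over both coordinates with bandwidths $n^{-3}$, so that almost surely $P_{(1)}=I$ for large $n$. The second smooths over $Z_{i1}$ with bandwidth 1, so that $P_{(2)}=n^{-1}\mathbf 1\mathbf 1'$. Thus $s^*=1$.

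By the law of large numbers, $L_n(w)$ and $R_n(w)$ converge uniformly to $w_1^2+w_2^2$. Conditions (C1)–(C3), (M) and (3) all hold. Both estimated criteria are nonnegative and vanish only at $w=(1,0)$, so both loss ratios tend to 2. LLRZ intend (C3) to exclude such small bandwidths, but it does not do so.

## 4. Concluding Remarks

Optimality of Mallows averaging needs an upper bound on the loss at the selected weight and a lower bound on the loss at every weight. The criterion gives the first, and a single tangent plane gives the second. The argument applies to any linear smoothers that meet the conditions of Theorem 2.1. It does not cover bandwidths chosen by cross-validation, which make the fitted values nonlinear in $Y$.

## Appendix A. Proofs

Conditionally on the design, the $\epsilon_i$ are independent and the $P_{(s)}$ are fixed. For a polynomial $F$ on $\mathbb R^n$ we write $F$ also for $F(\epsilon)$, and we set

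$$\Gamma(F)^2=E\|\Omega^{1/2}\nabla F\|^2=\sum_i\sigma_i^2\|\partial_iF\|_2^2 .$$

**Lemma A.1.** *Under (M), every polynomial $F$ of degree at most two satisfies*

$$\|F-EF\|_{2N}\le15N\kappa^2\,\Gamma(F).$$

*Proof.* Let $\tilde\epsilon$ be an independent copy of $\epsilon$, and let $m=(\epsilon+\tilde\epsilon)/2$. Since $F$ has degree at most two,

$$F(\epsilon)-F(\tilde\epsilon)=\sum_it_i,\qquad t_i=(\epsilon_i-\tilde\epsilon_i)\,\partial_iF(m).$$

Exchanging $\epsilon_i$ with $\tilde\epsilon_i$ preserves the joint law, fixes $m$, and changes the sign of $t_i$ only. So $\sum_it_i$ has the law of $\sum_i\zeta_it_i$, where the $\zeta_i$ are independent random signs.

For even $r$ and fixed $a\in\mathbb R^n$, expanding the power and replacing the signs by standard normals gives Khintchine's bound $E(\sum_i\zeta_ia_i)^r\le(r-1)!!\,\|a\|^r\le r^{r/2}\|a\|^r$. Jensen's inequality, this bound and the triangle inequality yield

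$$\|F-EF\|_r^2\le\Big\|\sum_i\zeta_it_i\Big\|_r^2\le r\Big\|\sum_it_i^2\Big\|_{r/2}\le r\sum_i\|t_i\|_r^2.\tag{A.1}$$

Apply (A.1) first to an affine $G$, with $r=4N$. Its partial derivatives are constants, so (M) gives $\|G-EG\|_{4N}^2\le16N\kappa^2\operatorname{Var}G$. Hence $\|G\|_{4N}\le5\kappa\sqrt N\,\|G\|_2$.

Now $\partial_iF$ is affine, so $\partial_iF(m)$ is the average of two copies of $\partial_iF(\epsilon)$. By the Cauchy–Schwarz inequality,

$$\|t_i\|_{2N}\le\|\epsilon_i-\tilde\epsilon_i\|_{4N}\,\|\partial_iF\|_{4N}\le10\kappa^2\sqrt N\,\sigma_i\|\partial_iF\|_2 .$$

Inserting this in (A.1) with $r=2N$ proves the lemma. ∎

**Proof of Theorem 2.1.** Put $e_s=P_{(s)}Y-\mu$ and $e(w)=\sum_sw_se_s$, so that $nL_n(w)=\|e(w)\|^2$. Let $w^*$ be a nonrandom minimizer of $R_n$ over $\mathcal W$, and write $e_*=e(w^*)$, so that $E\|e_*\|^2=\xi_n$. Define

$$F_s=\langle e_s,\epsilon\rangle,\qquad G_s=\langle e_s,e_*\rangle,\qquad D=\max_s\max\{|F_s-EF_s|,\,|G_s-EG_s|\}.$$

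*Lower bound.* For $w\in\mathcal W$, the function $t\mapsto E\|e_*+t(e(w)-e_*)\|^2$ on $[0,1]$ is smallest at $t=0$. Its derivative there is nonnegative, which says that $E\langle e(w),e_*\rangle\ge\xi_n$. Since $\langle e(w),e_*\rangle=\sum_sw_sG_s$ is within $D$ of its mean,

$$\langle e(w),e_*\rangle\ge\xi_n-D\quad\text{for all }w\in\mathcal W,\qquad\qquad\|e_*\|^2\le\xi_n+D.$$

Therefore, for all $w\in\mathcal W$,

$$\|e(w)\|^2\ge2\langle e(w),e_*\rangle-\|e_*\|^2\ge\xi_n-3D.$$

*Upper bound.* Because $P(w)Y-Y=e(w)-\epsilon$ and $EF_s=\operatorname{trace}(P_{(s)}\Omega)$,

$$nC_n(w)=\|e(w)\|^2+\|\epsilon\|^2-2\sum_sw_s(F_s-EF_s).\tag{A.2}$$

So $C_n(\widehat w)\le C_n(w^*)$ gives $\|e(\widehat w)\|^2\le\|e_*\|^2+4D\le\xi_n+5D$.

*Size of $D$.* As polynomials in $\epsilon$, $F_s$ and $G_s$ have degree at most two, with

$$\nabla F_s=e_s+P_{(s)}'\epsilon,\qquad \nabla G_s=P_{(s)}'e_*+P(w^*)'e_s .$$

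We have $E\|e_*\|^2\le E\|e_s\|^2=r_s$ and $\|P(w^*)\|\le\lambda_n$. Also

$$E\|\Omega^{1/2}P_{(s)}'\epsilon\|^2=\sum_{i,j}\sigma_i^2\sigma_j^2P_{(s),ij}^2\le\bar\sigma^2E\|P_{(s)}\epsilon\|^2\le\bar\sigma^2r_s .$$

Thus $\Gamma(F_s)$ and $\Gamma(G_s)$ are both at most $2\bar\sigma\lambda_n\sqrt{r_s}$. Bounding the maximum by the sum and using Lemma A.1,

$$ED^{2N}\le2\,(30N\kappa^2\bar\sigma\lambda_n)^{2N}\sum_sr_s^N .$$

This proves (2). If $\bar\sigma=O(1)$ and $\delta_n\to0$, then $D/\xi_n\to0$ in probability, and (1) follows.

Finally, (C1) gives $\bar\sigma=O(1)$. By the Cauchy–Schwarz inequality, the squared spectral norm of a matrix is at most the product of its largest absolute row and column sums. So (C3) gives $\lambda_n=O(\bar p^{\,2})$, and (C2) then gives $\delta_n\to0$. ∎

**Proof of Theorem 2.2.** Let $\widehat C_n$ denote either estimated criterion. Its residual vector is $\epsilon-u$, where $u=e(w)$ in case (i) and $u=e_{s^*}$ in case (ii).

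Put $H_s=\sum_iP_{(s),ii}\epsilon_i^2$. Then $EH_s=\operatorname{trace}(P_{(s)}\Omega)$ and $\Gamma(H_s)^2=4\sum_i\sigma_i^4P_{(s),ii}^2\le4\bar\sigma^2r_s$. As above, Lemma A.1 gives $D_1=\max_s|H_s-EH_s|=o_p(\xi_n)$. Expanding $(\epsilon_i-u_i)^2$ and using (A.2),

$$\Big|n\widehat C_n(w)-\|\epsilon\|^2-\|e(w)\|^2\Big|\le2D+2D_1+2\rho_n\|u\|^2+4\rho_n\|\epsilon\|\,\|u\|.\tag{A.3}$$

In case (i), $\tau=\rho_n\|\epsilon\|/\sqrt{\xi_n}=o_p(1)$, because $\|\epsilon\|=O_p(\sqrt n)$. The last term of (A.3) is at most $2\tau(\xi_n+\|e(w)\|^2)$.

In case (ii), $\|u\|=O_p(\sqrt{r_{s^*}})=O_p(\delta_n\xi_n/\lambda_n)$, and also $\|u\|\le\lambda_n\|Y\|+\|\mu\|=O_p(\lambda_n\sqrt n)$. The last two terms of (A.3) are therefore $O_p(\rho_n\sqrt n\,\delta_n\xi_n)=o_p(\xi_n)$.

In both cases the right side of (A.3) is at most $\eta\,(\xi_n+\|e(w)\|^2)$, where $\eta=o_p(1)$ does not depend on $w$. Comparing a minimizer $\check w$ of $\widehat C_n$ with $w^*$ gives

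$$(1-\eta)\|e(\check w)\|^2\le(1+\eta)\|e_*\|^2+2\eta\xi_n\le(1+o_p(1))\,\xi_n .$$

Together with the lower bound in (2), this proves both claims. ∎
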